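# Uneven Seed Noise Makes the Best Loss Hard to Estimate from Scores Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Lourie, He and Cho (2025) infer a model's best possible loss and its effective number of hyperparameters from the scores of random search. Their theory takes the loss to be quadratic near the optimum, with normal seed noise of constant variance there. Their experiments show larger variance at bad hyperparameters. We determine what that extra variance costs when search is uniform on a box of dimension at least two, all noise is normal, and only the $n$ scores are used.

Every smooth nonconstant surface, including an exact quadratic, can be confused with a rescaled copy whose best loss differs by $\exp(-O((\log n)^{2/3}))$. It suffices to raise the variance by at most 1% on an arbitrarily small ball. We then find the minimax error, up to constant factors and constants in the exponent, when the theory holds exactly below a known threshold and the variance elsewhere is bounded and no smaller. Its logarithm passes through three phases, of orders $\log n$, $(\log n)^{3/5}$ and $(\log n)^{2/3}$. The same formula decides when the effective number of hyperparameters can be recovered.

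| Budget | Exponent $\mathcal E$ |
|---|---|
| $\log n\le\Delta^2$ | $\log n$ |
| $\Delta^2\le\log n\le B^2$ | $\Delta^{4/5}(\log n)^{3/5}$ |
| $B^2\le\log n$ | $\Delta^{4/5}B^{-2/15}(\log n)^{2/3}$ |

**Table 1.** Over the class in §2.1, the minimax error for the best loss lies between $c\Delta e^{-C\mathcal E}$ and $C\Delta e^{-c\mathcal E}$. The quadratic region has depth of order $\Delta$, and the loss rises at most $B\ge\max(1,\Delta)$ above its threshold. Both are measured in units of the noise.

## 1 Introduction

How good would a model be if it were perfectly tuned? A finite search does not reveal the answer directly. It misses the optimum, and random seeds perturb every score it records.

Lourie et al. (2025) answer the question by modeling the *asymptotic regime*, the configurations whose expected loss is below a threshold. There, they find a quadratic loss and normal noise of constant variance. They fit the resulting *noisy quadratic distribution* to the best scores. Its parameters include the best loss $\alpha$ and the effective number of hyperparameters $\gamma$. Since the family is parametric, one might hope for errors of order $n^{-1/2}$.

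However, a score does not say whether its configuration came from the asymptotic regime. A bad configuration with a lucky seed can land in the tail. The same paper also finds that bad configurations are noisier (its §4.2).

We show that this unevenness limits every method based on the scores, even when the theory is exactly true. Theorem 1 gives an example in which the whole surface is known up to one scalar. With known constant variance, that scalar could be estimated at rate $n^{-1/2}$. A 1% inflation of the variance on one small ball rules out every polynomial rate.

Theorem 2 gives upper and lower bounds that match up to constants in the exponent, at every budget. Theorem 3 finds the budget at which $\gamma$ becomes recoverable. Both assume a known threshold, an exact asymptotic regime, and normal noise that is smallest in that regime.

The closest sharp results concern compactly supported normal mixtures with a common variance. There, a separated component can be recovered at rate $\exp(-\Theta(\log n/\log\log n))$ (Aragam and Tai, 2023; Nguyen et al., 2026). Our lower bounds are substantially larger, and in Theorem 1 the distribution of the means is not even a nonparametric unknown. They rest on growth estimates for polynomial solutions of the heat equation.

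> **Noise Far from the Optimum Limits Inference at the Optimum**
>
> Suppose the loss is exactly quadratic and the noise is exactly normal. If its variance may be 1% larger at a few bad configurations, then no estimator based on the scores finds the best loss at a polynomial rate in the worst case.

## 2 A Theory of Uneven Noise

This section states the results and explains their form. Appendix A contains the proofs.

### 2.1 Formalizing the Problem

Let $X$ be uniform on $\mathbb X=[-1,1]^d$, with $d\ge2$. A *model* is a pair of smooth ($C^\infty$) functions on $\mathbb X$: the loss surface $g$ and the noise level $s>0$. One round of search returns

$$Y=g(X)+s(X)Z,$$

where $Z$ is standard normal and independent of $X$. We observe $n\ge3$ independent scores, without their configurations. Write $L=\log n$.

Put the threshold at $0$, and choose units in which the noise is at most a fixed constant $S\ge2$. For $\Delta>0$ and $B\ge\max(1,\Delta)$, let $\mathcal C(\Delta,B)$ contain the models with the following properties.

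1. **The quadratic law is exact.** On $\{g<0\}$, the surface is a convex quadratic with Hessian of rank $\gamma\in\{1,\dots,d\}$ and minimum $\alpha\in[-2\Delta,-\Delta]$. For some $p\ge1/3$,
$$\mathbb P(g(X)<y)=p\,(1+y/|\alpha|)^{\gamma/2},\qquad \alpha\le y\le0.$$
2. **The noise is constant in the regime and no smaller outside it.** For some $\sigma>0$, we have $s=\sigma$ on $\{g<0\}$ and $\sigma\le s\le S$ everywhere.
3. **The loss is bounded.** We have $g\le B$.

The parameters $\alpha,\gamma,p,\sigma$ are all unknown. Except in Theorem 1, constants $c,C>0$ depend only on $d$ and $S$. They may change from line to line.

### 2.2 The Case of a Single Surface

Given a surface $g$, stretch it about its average:

$$g_\delta=g+\delta\,(g-\mathbb E g(X)).$$

For $\delta>0$, this lowers the best loss by $\delta(\mathbb Eg(X)-\min g)$. If $g$ is quadratic, so is $g_\delta$.

**Theorem 1.** *Let $g$ be smooth, and let $U\subset\mathbb X$ be an open ball on which $g$ is not constant. There are a constant $C=C(g,U)$ and smooth noise levels $s_*$ and $s_n$ such that:*

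1. *all of them equal $1$ outside $U$, and their squares lie in $[1,1.01]$;*
2. *$s_n\to s_*$ in $C^k$ for every $k$;*
3. *for large $n$ and $\delta_n=\exp(-C(\log n)^{2/3})$, the laws of $n$ scores from $(g,s_n)$ and from $(g_{\delta_n},s_*)$ are within $1/n$ in total variation.*

For example, take $g=x_1^2+x_2^2-2/\pi$ on the square, and let $U$ be a tiny ball near a corner. Both surfaces are strictly convex quadratics on the entire search space. For large $n$, both models belong to $\mathcal C(1/2,2)$. The next theorem therefore shows that the exponent $2/3$ cannot be lowered in general.

### 2.3 The Minimax Case

Define

$$A=\min(B,\sqrt L),\qquad \mathcal E=(AL)^{2/3}\min(1,\Delta/A)^{4/5}.\tag{1}$$

Table 1 lists the three cases of this formula.

**Theorem 2.** *For all $n\ge3$, $\Delta>0$ and $B\ge\max(1,\Delta)$,*

$$c\Delta e^{-C\mathcal E}\le\inf_{\hat\alpha}\sup_{\mathcal C(\Delta,B)}\mathbb E|\hat\alpha-\alpha|\le C\Delta e^{-c\mathcal E},$$

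*where the infimum is over estimators based on the scores.*

*Some confidence interval for $\alpha$ has coverage at least $1-2e^{-2\sqrt n}$ throughout the class and length at most $C\Delta e^{-c\mathcal E}$. Every interval with 80% coverage throughout the class has, under some model, length at least $c\Delta e^{-C\mathcal E}$ with probability at least $1/2$.*

*The lower bounds hold even if it is known that $\gamma=2$, $p=1/2$, $\sigma=1$ and $s^2\le1.01$.*

**Theorem 3.** *In the same setting, if $\mathcal E\ge C$, some estimator equals $\gamma$ with probability at least $1-2e^{-2\sqrt n}$ throughout the class. If $\mathcal E\le c$, the class contains models with $\gamma=1$ and $\gamma=2$ whose laws of $n$ scores are within $0.1$ in total variation. Both have $p=1/2$, $\sigma=1$ and $s^2\le1.01$.*

Solving $\mathcal E\asymp1$ gives the budget needed to recover $\gamma$ from a shallow regime. As $\Delta\to0$, it is

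$$\log n\asymp\min\{\Delta^{-4/3},\ B^{1/5}\Delta^{-6/5}\}.$$

### 2.4 Where the Exponents Come From

Here is an informal account. A configuration contributes $\exp(-\lambda g+\lambda^2s^2/2)$ to the Laplace transform of the scores. Divide by the common factor $e^{\lambda^2\sigma^2/2}$. Configurations outside the regime then contribute at most $1$ whenever

$$\operatorname{Re}\lambda\ge0\quad\text{and}\quad\operatorname{Re}\lambda^2\le0.$$

In the upper half-plane, these conditions define a sector of angle $\pi/4$. In its middle, the regime contributes $e^{\Theta(\Delta|\lambda|)}$, so we want $|\lambda|$ as large as possible.

The data measure the transform to accuracy $e^{-cL}$ only out to $|\lambda|\approx\sqrt L$. Analytic continuation in a sector of angle $\pi/4$ retains accuracy $\exp(-cL(\sqrt L/|\lambda|)^4)$ farther out. Balancing $L^3/|\lambda|^4$ against $\Delta|\lambda|$ gives $\Delta^{4/5}L^{3/5}$. When $B<\sqrt L$, a sector twice as wide is usable for part of the way, which gives the last phase.

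### 2.5 Consequences in Practice

Lourie et al. note that their stochastic approximation needs sufficiently small noise. Theorem 2 quantifies the corresponding requirement for estimation: the minimax relative error is $n^{-\Omega(1)}$ exactly when $\Delta\gtrsim\sqrt{\log n}$. A regime many standard deviations deep is therefore in the favorable phase at realistic budgets. Our results do not show that their reported fits are inaccurate.

For fixed $\Delta$ and $B$, however, no interval that shrinks at a polynomial rate keeps its coverage over the class. A regime of large volume does not prevent this, since it fills half the search space in the hard instances of Theorems 2 and 3. Keeping the configurations can help: in Theorem 1, least squares on the pairs $(X_i,Y_i)$ estimates $\delta$ at rate $n^{-1/2}$.

## 3 Related Work

The model and the targets of inference come from Lourie et al. (2025). Lourie et al. (2026) use the fitted $\gamma$ to study how tuning changes with scale. Our confidence interval is a consonance region (Easterling, 1976), as in the first paper, but it ranges over the whole class $\mathcal C(\Delta,B)$.

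Estimating $\alpha$ is an endpoint problem with normal errors. Without an exact tail law, the known rates are logarithmic (Goldenshluger and Tsybakov, 2004; Brunel et al., 2018). Carpentier et al. (2021) find sharp rates for the smallest of many normal means with a common variance, using the empirical Laplace transform and Chebyshev polynomials. Separation improves the rate to $\exp(-\Theta(\log n/\log\log n))$ for compactly supported mixtures (Aragam and Tai, 2023; Nguyen et al., 2026). Nguyen et al. allow the variance to be unknown, but all components share it.

Unequal variances appear in the estimation of a null distribution. Jin and Cai (2007) and Cai and Jin (2010) let non-null effects have larger variances, without separation of the means. Jin, Peng and Wang (2010) handle one-sided means by evaluating a transform along a complex diagonal. Our upper bound starts from that idea and continues the transform into a sector.

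Our lower bounds use the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). The relevant polynomials here are heat polynomials (Rosenbloom and Widder, 1959). A qualitative relative of our upper bound is backward uniqueness for the heat equation on a half-space (Escauriaza et al., 2003). To our knowledge, the rates in Theorems 1–3 and the corner inequality in Proposition A.3 are new.

## 4 Conclusion

An exact description of the loss near its optimum does not make score-based inference parametric. When the noise is normal and may be larger outside the asymptotic regime, the exponent in Equation (1) governs both the best loss and the effective number of hyperparameters.

We have not found the sharp constants in the exponent or an efficient algorithm for the optimal interval. The upper bounds also require a valid threshold to be supplied. Finally, the hard instances for Theorems 2 and 3 are smooth, but only those of Theorem 1 have derivatives bounded uniformly in $n$.

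## A Proofs & Theorems

Beyond textbook analysis, we use two published inequalities.

- **Markov's inequality.** A real polynomial $f$ of degree at most $m$ on an interval of length $l$ satisfies $\|f^{(k)}\|_\infty\le(2m^2/l)^k\|f\|_\infty/k!$. This follows from Kalmykov et al. (2021, Equation 33), since $(2k-1)!!\ge k!$.
- **The DKW inequality.** The empirical CDF of $n$ independent draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty\ge t)\le2e^{-2nt^2}$ (Massart, 1990).

Throughout, set

$$\eta=1/100,\qquad M=\lceil100L\rceil,\qquad\mu=M^2/\eta.$$

### A.1 Heat Polynomials

To a real polynomial $h$ of degree at most $M$, associate the *heat polynomial*

$$u(x,v)=\mathbb E\,h(x+\sqrt vZ)=\sum_k h^{(2k)}(x)\frac{(v/2)^k}{k!}.$$

It satisfies $u_{xx}=2u_v$. Let $\mathcal H_M$ be the space of these polynomials.

First, we need the standard fact that matching moments makes scores indistinguishable.

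**Proposition A.1.** *For $j=0,1$, let $(m_j,v_j)$ be random pairs, independent of $Z$, with $|m_j|\le\sqrt M/5$ and $0\le v_j\le\eta$. Suppose $\mathbb Eu(m_0,v_0)=\mathbb Eu(m_1,v_1)$ for all $u\in\mathcal H_M$. Then the laws of $m_j+\sqrt{1+v_j}\,Z$ are within $2^{-M}$ in total variation.*

*Proof.* Let $W_j=m_j+\sqrt{v_j}Z'$, with $Z'$ another independent standard normal. The two laws are those of $W_j+Z$, and the first $M$ moments of $W_0$ and $W_1$ agree.

For $k>M$, we have $\|W_j\|_k\le\sqrt M/5+\sqrt k/10\le0.3\sqrt k$. Hence

$$\mathbb E|W_j|^k/\sqrt{k!}\le(0.3\sqrt e)^k\le2^{-k}.$$

The density of $W_j+Z$ is $\phi\sum_k\mathrm{He}_k\,\mathbb EW_j^k/k!$, where $\phi$ is the normal density and $\mathrm{He}_k$ are the Hermite polynomials. Since $\|\phi\,\mathrm{He}_k\|_1\le\sqrt{k!}$, the series converges in $L^1$. The two densities thus differ in $L^1$ by at most $2\sum_{k>M}2^{-k}$. ∎

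A general polynomial of degree $M$ can grow by a factor $e^{cM}$ at a fixed distance from a set where it is bounded. Heat polynomials grow more slowly in the spatial direction.

**Proposition A.2.** *Let $A>0$ be arbitrary. Suppose $u\in\mathcal H_M$ satisfies $|u|\le1$ on $[0,A]\times[0,\eta]$. Then, on that rectangle,*

$$|\partial_x^{2k}u|\le\mu^k/k!.\tag{2}$$

*For real $x$ at distance $t$ from $[0,A]$ and $0\le v\le\eta$,*

$$|u(x,v)|\le1+2\lceil t/A\rceil\exp(2\mu^{1/3}t^{2/3}).\tag{3}$$

*Proof.* The degree of $u$ in $v$ is at most $M/2$, and $\partial_x^{2k}u=2^k\partial_v^ku$. Markov's inequality in $v$ gives (2).

For $a\in[0,A]$, Taylor's formula and $\binom{3k}{k}\le8^k$ give

$$|u(a+t,v)+u(a-t,v)|\le2\sum_k\frac{(\mu t^2)^k}{k!\,(2k)!}\le2\sum_k\frac{(8\mu t^2)^k}{(3k)!}\le2e^{2\mu^{1/3}t^{2/3}}.$$

Reflecting $x$ about the nearest endpoint of $[0,A]$ reduces its distance to $\max(0,t-A)$. After $\lceil t/A\rceil$ reflections it lies in $[0,A]$, which proves (3). ∎

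### A.2 The Case of a Single Surface

We imitate the stretched surface by moving the noise along the level sets of $g$.

*Proof of Theorem 1.* Constants may depend on $g$ and $U$, and $n$ is large. Write $a\preceq b$ for $a\le e^{CM^{2/3}}b$.

**Coordinates.** Near some point of $U$ we may assume $\partial_1g\ne0$. Use $(g,x_2,\dots,x_d)$ as local coordinates. Then replace $x_2$ by an antiderivative, in $x_2$, of the density of $X$ in those coordinates. After an affine change, we have coordinates $(m,z,y)$ with $m=g$ in which $X$ has constant density. They cover a neighborhood of a closed box

$$\Pi=I\times[0,1]\times[0,1]^{d-2}$$

inside $U$.

Let $w(z)=\eta(3z^2-2z^3)$. It maps $[0,1]$ onto $[0,\eta]$ and stays in $[0,\eta]$ on $[-1/2,3/2]$. Multiplying by a cutoff gives a smooth $v_*:\mathbb X\to[0,\eta]$ that is supported in $U$ and equals $w(z)$ on $\Pi$. Set $s_*^2=1+v_*$.

**A norm.** Choose a smooth $\chi$ with values in $[0,1]$ and support in the interior of $\Pi$. Require $\chi=1$ at distance at least $M^{-3}$ from $\partial\Pi$, and $\|\chi\|_{C^k}\le C_kM^{3k}$. For $u\in\mathcal H_M$, define

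$$q_u=\partial_z[u(m,w(z))]=w'(z)\,u_v(m,w(z)),\qquad\|q_u\|^2=\mathbb E[\chi q_u^2].$$

The polynomial $u_v(m,w(z))$ has degree at most $2M$. By Markov's inequality, its modulus is at least half its maximum on a subrectangle of $I\times[0,1]$ with sides $cM^{-2}$. On the concentric rectangle of half the size, $w'\ge cM^{-2}$. There we also have $\chi=1$ when $y\in[1/4,3/4]^{d-2}$. Therefore

$$\sup_{I\times[0,\eta]}|u_v|\le CM^4\|q_u\|.\tag{4}$$

**The effect of stretching.** For $0\le\delta\le1$, let

$$\mathcal L(u)=\mathbb E[u(g_\delta,v_*)-u(g,v_*)],$$

with all functions evaluated at $X$. Let $J$ be a compact interval containing the ranges of all these $g_\delta$. Since $u_v\in\mathcal H_M$, Equations (3) and (4) give $|u_v|\preceq\|q_u\|$ on $J\times[0,\eta]$.

Subtracting an affine function from $h$ changes neither $q_u$ nor $\mathcal L(u)$, because $\mathbb Eg_\delta=\mathbb Eg$. So assume that $h$ and $h'$ vanish at a point of $J$. Integrate $h''=2u_v(\cdot,0)$ twice, and then integrate $u_v$ in $v$. This gives $|u|\preceq\|q_u\|$ on $J\times[0,\eta]$. Markov's inequality gives the same bound for $u_x$. Hence

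$$|\mathcal L(u)|\preceq\delta\|q_u\|.$$

Thus $\mathcal L$ defines a functional on the inner product space $\{q_u:u\in\mathcal H_M\}$. That space contains a $q_*$ with $\|q_*\|\preceq\delta$ and

$$\mathcal L(u)=\mathbb E[\chi q_*q_u]\quad\text{for all }u\in\mathcal H_M.$$

**Moving the noise.** Set $\psi=-\chi q_*$. By (4) and Markov's inequality,

$$\|\psi\|_{C^k}\le C_kM^{3k}e^{C_0M^{2/3}}\delta,$$

where $C_0$ does not depend on $k$. Take $\delta=\delta_n=e^{-CL^{2/3}}$ with $C$ large. Then $\psi\to0$ in every $C^k$.

So $\Phi(m,z,y)=(m,z+\psi,y)$, extended by the identity, is a diffeomorphism of $\mathbb X$. It preserves $g$ and has Jacobian $1+\partial_z\psi$. Let $v_n=v_*\circ\Phi^{-1}$ and $s_n^2=1+v_n$. Claims 1 and 2 follow.

Changing variables and integrating by parts, we get

$$\mathbb Eu(g,v_n)=\mathbb E[u(g,v_*)(1+\partial_z\psi)]=\mathbb Eu(g,v_*)-\mathbb E[\psi q_u]=\mathbb Eu(g_\delta,v_*)$$

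for all $u\in\mathcal H_M$. For large $n$, both surfaces are bounded by $\sqrt M/5$. Proposition A.1 then bounds the distance between the laws of $n$ scores by $n2^{-M}\le1/n$. ∎

### A.3 The Minimax Lower Bound

The reflection argument is wasteful near the corner of a long rectangle. The following estimate accounts for the rectangle's length.

**Proposition A.3 (Corner inequality).** *Let $1\le A\le\sqrt{\eta M}$ and $\ell=\frac12A^{1/6}\mu^{-5/12}$. Suppose $u\in\mathcal H_M$ satisfies $|u|\le1$ on $[0,A]\times[0,\eta]$. Then $h=u(\cdot,0)$ satisfies*

$$|h(z)-h(0)|\le C\frac{|z|}{\ell}\exp\left(C(|z|/\ell)^{4/5}\right),\qquad z\in\mathbb C,$$

*with an absolute constant $C$.*

*Proof.* Set $K=4(\mu/A)^{1/3}$ and $\epsilon=K\ell$. Then

$$\mu\ell^2=\epsilon^{-2},\qquad AK\ge4,\qquad K^2\ge16M/\eta.$$

Let $P(w)=\sum_kh^{(k)}(0)w^k$ and $f(\zeta)=P(\ell\zeta)$. We will show that

$$\log|f(\zeta)|\le C(1+|\zeta|^4).\tag{5}$$

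**Step 1: A transform in space.** For $x\ge A$, Equation (3) gives $|h(x)|\le3(x/A)e^{Kx/2}$. We also have $P(1/p)=p\int_0^\infty h(x)e^{-px}dx$. If $a=\operatorname{Re}p\ge K$, the integral has modulus at most $1/a+12/(Aa^2)\le4/a$. Thus, for $w\ne0$,

$$|P(w)|\le\frac{4|w|}{\operatorname{Re}w}\qquad\text{if }\operatorname{Re}w\ge K|w|^2.\tag{6}$$

**Step 2: A transform in variance.** For $v\ge\eta$, Equation (2) gives

$$|u(0,v)|\le\sum_k\frac{(\mu v/2)^k}{(k!)^2}\le e^{\sqrt{2\mu v}}\le e^{\sqrt2Mv/\eta}.$$

Hence $|u(0,v)|\le e^{K^2v/4}$ for all $v\ge0$. With $q=1/(2w^2)$ and $\operatorname{Re}q>0$,

$$P(w)+P(-w)=2q\int_0^\infty u(0,v)e^{-qv}dv.$$

Taking $\operatorname{Re}q\ge K^2/2$ yields

$$|P(w)+P(-w)|\le\frac{4|w|^2}{\operatorname{Re}w^2}\qquad\text{if }\operatorname{Re}w^2\ge K^2|w|^4.\tag{7}$$

**Step 3: A global bound.** For $0<t\le1$, Taylor's formula on $[0,t]$ and (2) give

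$$|h^{(2k+1)}(0)|\le\frac2t\frac{\mu^k}{k!}+\frac t2\frac{\mu^{k+1}}{(k+1)!}.$$

Take $t=\min(1,|w|)$, sum over $k$, and use $\max(1,|w|)\le e^{\mu|w|^2}$. This gives $|P(w)|\le4e^{2\mu|w|^2}$, or

$$|f(\zeta)|\le4e^{2|\zeta|^2/\epsilon^2}.$$

Let $R=1/(100\epsilon)$. The last bound proves (5) for $|\zeta|\ge R$, and for all $\zeta$ if $R\le400$. Assume from now on that $R>400$.

**Step 4: The remaining sector.** Since $f$ has real coefficients, we consider only the upper half-plane. For $100\le r\le R$, put $\psi(r)=2(1/r+\epsilon r)\le0.04$. Define

$$\Omega=\{re^{i(5\pi/8+\varphi)}:100<r<R,\ |\varphi|<\pi/8+\psi(r)\}.$$

Suppose $100<r=|\zeta|<R$ and $\zeta\notin\Omega$. There are two cases.

- If $\arg\zeta\le\pi/2-\psi$, then $\operatorname{Re}\zeta/r\ge\sin\psi\ge1/r+\epsilon r$. Equation (6) gives $|f(\zeta)|\le4r$.
- If $\arg\zeta\ge3\pi/4+\psi$, then $\operatorname{Re}\zeta^2/r^2\ge\sin2\psi\ge\max(1/r,\epsilon^2r^2)$. Equation (7), with (6) at $-\zeta$, gives $|f(\zeta)|\le8r$.

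Inside $\Omega$, use the harmonic function

$$H=r^4\cos4\varphi+36r^3\cos3\varphi-36\epsilon r^5\cos5\varphi.$$

On $\overline\Omega$ we have $\cos3\varphi\ge1/4$ and $36\epsilon r\le0.36$. We bound $H$ on three ranges.

- For $|\varphi|\le\pi/10$, we have $0\le\cos5\varphi\le\cos4\varphi$. So $H\ge0.64\cos(2\pi/5)r^4$.
- For $\pi/10\le|\varphi|\le\pi/8$, the functions $\cos4\varphi$ and $-\cos5\varphi$ are nonnegative with no common zero. So $H\ge c\epsilon r^5$.
- For $\pi/8\le|\varphi|\le\pi/8+\psi$, we have $\cos4\varphi\ge-4\psi$ and $-\cos5\varphi\ge1/4$. So $H\ge r^3+\epsilon r^5$.

Thus $H$ is positive on $\overline\Omega$, at least $r^3$ on its two sides, and at least $cR^4$ on its outer arc.

Let $m=\max_{|\zeta|\le100}\log^+|f(\zeta)|$. The preceding bounds show that

$$\log|f|\le CH+200\,m\,r^{-1}\cos\varphi\tag{8}$$

on $\partial\Omega$. The right side is harmonic, so (8) holds throughout $\Omega$.

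On the circle $r=400$, Equation (8) and the bound outside $\Omega$ give $\log|f|\le C+m/2$. The maximum principle then gives $m\le C+m/2$. So $m$ is bounded by an absolute constant. Since $H\le2r^4$ on $\Omega$, Equation (5) follows.

**Step 5: Returning to $h$.** For $k\ge1$, Cauchy's estimate on $|\zeta|=k^{1/4}$ gives $|h^{(k)}(0)|\ell^k\le C^k/(k!)^{1/4}$. With $y=C|z|/\ell$,

$$|h(z)-h(0)|\le y\sum_{k\ge0}\frac{y^k}{(k!)^{5/4}}\le y\left(\sum_{k\ge0}\frac{y^{4k/5}}{k!}\right)^{5/4}=y\,e^{\frac54y^{4/5}}.\qquad∎$$

Next, we turn distributions of losses and variances into models. For $a\in[\Delta,2\Delta]$, let

$$q_{1,a}=a(4x_1^2-1),\qquad q_{2,a}=a\left(\tfrac\pi2(x_1^2+x_2^2)-1\right).$$

Each is negative on half of $\mathbb X$ and satisfies property 1 of §2.1 with $p=1/2$ and $\alpha=-a$. Let $\nu_{\gamma,a}$ be the law of $(q_{\gamma,a}(X),0)$ restricted to $\{q_{\gamma,a}(X)<0\}$. It has mass $1/2$.

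**Proposition A.4.** *Let $\xi$ be a finitely supported positive measure of mass $1/2$ on $[0,B]\times[0,\eta]$. There are models in $\mathcal C(\Delta,B)$ for which the law of $(g(X),s(X)^2-1)$ is arbitrarily close to $\nu_{\gamma,a}+\xi$ in total variation. They have rank $\gamma$, $\alpha=-a$, $p=1/2$, $\sigma=1$ and $s^2\le1.01$.*

*Proof.* Write $q=q_{\gamma,a}$, and let $(m_i,v_i)$ be the atoms of $\xi$. For small $t\in(0,1)$, choose a smooth cutoff $\chi_0$ that equals $1$ on $\{q\le0\}$ and is supported in $\{q<t\}$.

Choose further cutoffs $\chi_i$ with disjoint supports in $\{q>t\}$. All cutoffs take values in $[0,1]$. As $t\to0$, we can make $\mathbb P(\chi_i(X)=1)$ approach the mass of the $i$th atom. Take

$$g=\chi_0q+\sum_i\chi_im_i,\qquad s^2=1+\sum_i\chi_iv_i.$$

Then $\{g<0\}=\{q<0\}$ and $g\le B$, and the stated properties follow. ∎

*Proof of the lower bounds in Theorems 2 and 3.* Take $A$ from (1), so that $1\le A\le\sqrt{\eta M}$.

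**First suppose $\Delta\le A$.** Then $\Delta/\ell\asymp\Delta L^{5/6}A^{-1/6}=\mathcal E^{5/4}$. Let $\nu_0,\nu_1$ be two of the measures $\nu_{\gamma,a}$. Put $\nu=\nu_1-\nu_0$, and let $\|\nu\|$ be the total mass of $|\nu|$.

The measure $\nu$ has total mass zero and is supported on $[-2\Delta,0]\times\{0\}$. So Proposition A.3 gives, for all $u\in\mathcal H_M$,

$$\left|\int u\,d\nu\right|\le N\|\nu\|\sup_{[0,A]\times[0,\eta]}|u|,\qquad N=C\mathcal E^{5/4}e^{C\mathcal E}.$$

The space $\mathcal H_M$ is finite dimensional. The dual unit ball of this supremum norm is therefore the convex hull of the point evaluations and their negatives. Hence there is a finitely supported signed measure $\xi$ on the rectangle with

$$\|\xi\|\le N\|\nu\|,\qquad\int u\,d\xi=\int u\,d\nu\quad\text{for all }u\in\mathcal H_M.$$

Taking $u=1$ shows that its positive and negative parts $\xi_\pm$ have equal mass.

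If $N\|\nu\|\le1$, that mass is at most $1/2$. Add the same atom at $(0,0)$ to $\nu_0+\xi_+$ and to $\nu_1+\xi_-$ so that both become probability measures. They give the same integral to every $u\in\mathcal H_M$. Their first coordinates are bounded by $2A\le\sqrt M/5$. Since $n2^{-M}<0.05$, Propositions A.1 and A.4 give two models whose laws of $n$ scores are within $0.1$ in total variation.

For Theorem 2, take $\nu_0=\nu_{2,\Delta}$ and $\nu_1=\nu_{2,(1+\delta)\Delta}$. Both are uniform on their supports, so $\|\nu\|=\delta/(1+\delta)$. We may choose $\delta=\min(1,1/N)\ge ce^{-C\mathcal E}$.

For Theorem 3, note that $\mathcal E<1$ forces $\Delta<A$. Take $\nu_0=\nu_{1,\Delta}$ and $\nu_1=\nu_{2,\Delta}$. Then $\|\nu\|\le1$, and $N\le1$ once $\mathcal E\le c$.

**Now suppose $\Delta>A$.** Then $A=\sqrt L$ and $\mathcal E=L$. Use $\nu_{2,\Delta}$ and $\nu_{2,(1+\delta)\Delta}$ with $\delta=1/(100n)$, and use the same $\xi$ for both in Proposition A.4. The laws of $n$ scores are again within $0.1$.

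**Conclusion.** In both cases we have two models within distance $0.1$ whose best losses differ by $\delta\Delta\ge c\Delta e^{-C\mathcal E}$. For any estimator, the two risks sum to at least $0.9\,\delta\Delta$. Under the first model, an interval with 80% coverage contains both best losses with probability at least $0.8+0.7-1=1/2$. ∎

### A.4 The Minimax Upper Bound

We need the two-constants theorem in a sector. The *middle half* of a sector is the sector with the same bisector and half the angle.

**Proposition A.5.** *Let $F$ be entire, with $|F|\le1$ on a closed sector with vertex $0$ and angle $\pi/b$, where $b\ge1$. Suppose $\log|F|\le-Q\le0$ on one edge, up to distance $r$ from $0$. Then, in the middle half,*

$$\log|F(\lambda)|\le-cQ\min\{1,(r/|\lambda|)^b\}.$$

*Proof.* A rotation followed by $\lambda\mapsto(\lambda/r)^b$ maps the sector to the upper half-plane. It maps the segment to $[0,1]$ or $[-1,0]$. The two-constants theorem gives $\log|F|\le-Q\theta/\pi$, where $\theta$ is the angle the segment subtends at the image point $\zeta$. When $\pi/4\le\arg\zeta\le3\pi/4$, the law of sines gives $\theta\ge\sin\theta\ge1/(\sqrt2(1+|\zeta|))$. ∎

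**Proposition A.6.** *If two models in $\mathcal C(\Delta,B)$ have score CDFs with $\|F_0-F_1\|_\infty\le2n^{-1/4}$, then*

$$|\alpha_0-\alpha_1|/\Delta+|\gamma_0-\gamma_1|\le Ce^{-c\mathcal E}.$$

*Proof.* The left side is at most $d$, so we may assume $\mathcal E$ exceeds a large constant. Label the models so that $\sigma_0\le\sigma_1$. Define the entire functions

$$\phi_j(\lambda)=\mathbb Ee^{-\lambda Y_j}=\mathbb Ee^{-\lambda g_j+\lambda^2s_j^2/2},\qquad D(\lambda)=\tfrac14e^{-\sigma_0^2\lambda^2/2}(\phi_0-\phi_1)(\lambda).$$

Let $\Sigma_2=\{\pi/4\le\arg\lambda\le3\pi/4\}$ and $\Sigma_4=\{\pi/4\le\arg\lambda\le\pi/2\}$. On $\Sigma_2$ we have $\operatorname{Re}\lambda^2\le0$. Since $s_j\ge\sigma_0$, it follows that

$$|D(\lambda)|\le\max\{e^{2\Delta\operatorname{Re}\lambda},e^{-B\operatorname{Re}\lambda}\},\qquad\lambda\in\Sigma_2.\tag{9}$$

**Step 1: The diagonal.** Let $\tau=2n^{-1/4}$ and $\lambda=t(1+i)$, with $t>0$. Chernoff's bound gives $F_j(y)\le\beta e^{4ty}$, where $\beta=\exp(8\Delta t+8S^2t^2)$. So $|F_0-F_1|$ is at most $\sqrt{\tau\beta}\,e^{2ty}$ for $y\le0$, and at most $\sqrt\tau$ for $y\ge0$. Therefore

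$$|\phi_0(\lambda)-\phi_1(\lambda)|=\left|\lambda\int(F_0-F_1)(y)e^{-\lambda y}dy\right|\le2\sqrt{2\tau\beta}.$$

For $|\lambda|\le c\min(\sqrt L,L/\Delta)$ we have $\beta\le n^{1/8}$. Also, $\lambda^2$ is imaginary. Hence

$$\log|D(\lambda)|\le-L/16\qquad\text{if }\arg\lambda=\pi/4,\ |\lambda|\le c\min(\sqrt L,L/\Delta).\tag{10}$$

**Step 2: The wide sector.** Let $T=(AL)^{2/3}\le L$. We claim that, on one edge of $\Sigma_4$,

$$\log|D(\lambda)|\le-cT\qquad\text{for }|\lambda|\le cT/\max(A,\Delta).\tag{11}$$

If $B\ge\sqrt L$, this is (10). Otherwise $\Delta\le B=A<\sqrt L$. By (9), the function $D(\lambda)e^{2iB\lambda}$ is bounded by $1$ on $\Sigma_2$. Proposition A.5 with $b=2$ gives

$$\log|D(it)|\le2Bt-c_1\min(L,L^2/t^2).$$

For $t\le T/B$, the minimum is at least $T$, because $T^3=B^2L^2$. Restricting to $t\le\min(1,c_1/4)\,T/B$ proves (11) on the imaginary axis.

**Step 3: The narrow sector.** By (9), the function $D(\lambda)e^{-2\Delta\lambda}$ is bounded by $1$ on $\Sigma_4$. Apply Proposition A.5 with $b=4$ and (11). In the middle half of $\Sigma_4$,

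$$\log|D(\lambda)|\le2\Delta|\lambda|-c_2T\min\left\{1,\left(\frac{T}{\max(A,\Delta)|\lambda|}\right)^4\right\}.$$

Write $\vartheta=\Delta/\max(A,\Delta)$, so that $\mathcal E=T\vartheta^{4/5}$. For $|\lambda|\le\mathcal E/\Delta$, the fraction is at least $\vartheta^{1/5}$. The subtracted term is then at least $c_2\mathcal E$.

Set $\Lambda=\min(1/2,c_2/4)\,\mathcal E/\Delta$. We conclude that

$$|D(\Lambda z)|\le1\qquad\text{on the disk }|z-e^{3\pi i/8}|\le1/10.\tag{12}$$

Indeed, this disk lies in the middle half of $\Sigma_4$, and on it $|z|\le2$. We also have $\operatorname{Re}z\ge1/4$ there.

**Step 4: The parameters.** Let $\lambda=\Lambda z$ with $z$ in the disk. Configurations with $g_j\ge0$ contribute at most $1$ in modulus to $e^{-\sigma_0^2\lambda^2/2}\phi_j$. For the rest, write $a_j=|\alpha_j|$. The exact quadratic law gives

$$\mathbb E[e^{-\lambda g_j};g_j<0]=J_j(\lambda)-\frac{p_j\gamma_j}2\int_0^\infty(1+t)^{\gamma_j/2-1}e^{-a_j\lambda t}dt,$$

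where

$$J_j(\lambda)=p_j\,\Gamma(\gamma_j/2+1)\,(a_j\lambda)^{-\gamma_j/2}e^{a_j\lambda}.$$

Both $\operatorname{Re}(a_j\lambda)$ and $|a_j\lambda|$ are of order $\mathcal E$. So the integral is $O(1)$, while $|J_0|\ge e^{c\mathcal E}$.

Put $v=\sigma_1^2-\sigma_0^2\ge0$, so that $|e^{v\lambda^2/2}|\le1$. Equation (12) now gives $|J_0-e^{v\lambda^2/2}J_1|\le C$. Dividing by $J_0$ yields $e^{\Psi(z)}=1+O(e^{-c\mathcal E})$, where

$$\Psi(z)=\text{const}-\frac{\gamma_1-\gamma_0}2\log z+(a_1-a_0)\Lambda z+\frac{v\Lambda^2}2z^2.$$

On the disk, $\Psi$ differs by a constant from the principal logarithm of $e^\Psi$. By Cauchy's estimates, its first three derivatives at the center are $O(e^{-c\mathcal E})$.

The third derivative bounds $|\gamma_1-\gamma_0|$. The second then bounds $v\Lambda^2$, and the first then bounds $|a_1-a_0|\Lambda$. Since $\Delta\Lambda\ge1$ for large $\mathcal E$, the proposition follows. ∎

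*Proof of the upper bounds in Theorems 2 and 3.* Let $\mathcal K$ be the set of models in $\mathcal C(\Delta,B)$ whose score CDF satisfies $\|F-\hat F\|_\infty<n^{-1/4}$. By the DKW inequality, it contains the true model with probability at least $1-2e^{-2\sqrt n}$. Any two of its members satisfy the hypothesis of Proposition A.6.

The smallest closed interval containing their values of $\alpha$ therefore has the stated length and coverage. Let $\hat\alpha$ be its left endpoint, or $-\Delta$ if $\mathcal K$ is empty. This is measurable because, for each model, membership in $\mathcal K$ is an open condition on the sample. Since $\mathcal E\le L\le\sqrt n$,

$$\mathbb E|\hat\alpha-\alpha|\le C\Delta e^{-c\mathcal E}+2\Delta e^{-2\sqrt n}\le C\Delta e^{-c\mathcal E}.$$

Finally, $\gamma$ is an integer. When $\mathcal E\ge C$, Proposition A.6 forces all members of $\mathcal K$ to share the same $\gamma$. Reporting that value proves Theorem 3. ∎
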